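# Exact reformulations of sparse polynomial matrix inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a polynomial matrix inequality can be simplified by an exact reformulation with auxiliary decision variables. Consider the cone of $m\times m$ matrices of degree $2d\ge4$ in $n\ge2$ variables that are positive semidefinite on a semialgebraic set with nonempty interior. The entries, and the couplings between the variables, may follow any connected sparsity patterns. First, we prove that, except for scalar bivariate quartics, this cone is the projection of a set defined by $k\times k$ polynomial matrix inequalities in $r$ variables, of arbitrary degree, if and only if $r\ge n$ and $r+k\ge n+m$. The answer is the same for tridiagonal and chain-structured data as for dense data. Second, we deduce that the number of variables defines an infinite strict hierarchy of convex semialgebraic sets above the spectrahedral shadows. Finally, we let the auxiliary variables adapt to parameters that are revealed one at a time. Sparsity then does help: for sparse nonnegative polynomials of large degree on a box, the least number of stages is exactly the treedepth of the sparsity graph minus one.

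## 1 Introduction

Robust control, stability analysis and polynomial optimization lead to convex programs with a constraint that must hold at every point of a semialgebraic set $\mathcal K\subseteq\mathbb R^n$:

$$\inf_{\lambda}\ b(\lambda)\quad\text{s.t.}\quad P(x,\lambda)\succeq0\quad\forall x\in\mathcal K. \tag{1.1}$$

Here $P$ is a symmetric $m\times m$ matrix, polynomial in $x$ and affine in $\lambda$. Sum-of-squares (SOS) relaxations [2] of such a polynomial matrix inequality (PMI) become expensive as $m$ or $n$ grows, and there is a standard remedy for each case. If the nonzero entries of $P$ form a chordal graph, Zheng and Fantuzzi [1] split $P$ into small positive semidefinite (PSD) matrices, one for each maximal clique. If $P$ is scalar and its variables are sparsely coupled, Waki *et al.* [4] and Lasserre [5] split it into nonnegative polynomials in few variables.

Under compactness and strict feasibility assumptions, both remedies lose nothing in the limit of infinite degree. Neither is exact at a fixed degree; see [1, Proposition 2.1] and [6, 7]. For matrices, the second can fail even in the limit [8].

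These counterexamples concern particular decompositions. They leave open whether a better one exists, perhaps with multipliers, larger cliques, nonlinear changes of variables, or blocks unrelated to the submatrices of $P$. This paper shows that none does. We allow any number of auxiliary decision variables, and any PMIs of size $k$ in $r$ variables, of any degree. Outside a short list of cases with low degree or few variables, an exact reformulation exists if and only if

$$r\ge n\qquad\text{and}\qquad r+k\ge n+m \tag{1.2}$$

(Theorem 2.3). Thus matrix size can be exchanged for variables, one for one, and no other saving is possible. This holds for all connected sparsity patterns.

The picture changes if the auxiliary variables may be chosen after some parameters have been revealed, as in multistage robust optimization. For sparse polynomials of large degree, the number of stages needed is the treedepth of the sparsity graph minus one (Theorem 3.1). A chain of $n$ variables can therefore be approximated with two variables per constraint, needs $\lfloor\log_2n\rfloor$ stages for an exact adaptive description, and needs all $n$ variables for an exact nonadaptive one.

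The closest earlier results concern linear matrix inequalities (LMIs), that is, the case $r=0$; see Table 1. Scheiderer [9] disproved the Helton–Nie conjecture by showing that cones of nonnegative polynomials are not projections of spectrahedra outside Hilbert's cases. Separable states [10] and copositive matrices [11] give further examples. Fawzi [12] and Averkov [13] bounded the size of the LMIs needed for PSD and SOS cones. Saunderson [14] extended these bounds to cones without long chains of faces, which excludes PMIs of unrestricted degree. Lower bounds for the special reformulations that split constraints into partial sums appear in [16].

| Obstruction | Reformulations by LMIs | Reformulations with parameters, sparse data |
|---|---|---|
| Size of the blocks | Fawzi [12], Averkov [13] | Theorem 2.1 |
| Number of variables | Scheiderer [9] | Theorem 2.2 |
| Number of stages | Scheiderer [9] | Theorem 3.1 |

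*Table 1. Obstructions to exact reformulations.*

Our proofs start from the factorization viewpoint of Gouveia, Parrilo and Thomas [15], and from Scheiderer's idea [9] of magnifying a representation at a generic point, in the semialgebraic form used by Fawzi [10]. We add structure theorems for what survives this magnification when parameters are present, and we construct tree-structured polynomials that violate them.

Section 2 states the classification (1.2), and Section 3 treats adjustable variables. Section 4 draws consequences for sparse SOS hierarchies and spectrahedral shadows. The proofs are in Section 5, and Section 6 lists open questions. Three auxiliary lemmas are proved in the appendices.

## 2 Lifts of sparse polynomial matrix cones

### 2.1 Sparse polynomial matrices and lifts

Let $\mathcal G$ be a graph on $\{1,\dots,m\}$ and $\mathcal H$ a graph on $\{1,\dots,n\}$, with $m,n\ge1$. A polynomial is *$\mathcal H$-sparse* if none of its monomials contains two distinct variables that are nonadjacent in $\mathcal H$. For $d\ge1$, let $V_{2d}(\mathcal G,\mathcal H)$ be the space of symmetric $m\times m$ matrices with $\mathcal H$-sparse entries of degree at most $2d$, whose off-diagonal entries vanish outside the edges of $\mathcal G$. Set

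$$\mathcal P_{2d}(\mathcal G,\mathcal H):=\{P\in V_{2d}(\mathcal G,\mathcal H):\ P(x)\succeq0\ \ \forall x\in\mathcal K\}.$$

We write $\mathcal P_{2d}(\mathcal H)$ when $m=1$. The setting of [1] corresponds to complete $\mathcal H$, and that of [4, 5] to $m=1$. Unless stated otherwise, **$\mathcal G$ and $\mathcal H$ are connected and $\mathcal K$ is semialgebraic with nonempty interior.**

A set $C$ in a finite-dimensional space has an *$(r,k)$-lift*, where $r\ge0$ and $k\ge1$, if

$$C=\{\lambda:\ \exists\mu\ \text{ such that }\ Q_i(\xi,\lambda,\mu)\succeq0\ \ \forall\xi\in\mathcal X_i,\ \ i=1,\dots,q\}. \tag{2.1}$$

Here each $\mathcal X_i$ is a semialgebraic set of dimension at most $r$. Each $Q_i$ is a symmetric matrix of size at most $k$, polynomial in $\xi$ and affine in $(\lambda,\mu)$. The degrees, the number $q$ and the length of $\mu$ are finite but unrestricted.

A linear equation is a pair of scalar inequalities, so linear images of $C$ inherit an $(r,k)$-lift. Sets with a $(0,k)$-lift for some $k$ are the *spectrahedral shadows*. The cone $\mathcal P_{2d}(\mathcal G,\mathcal H)$ has an $(n,m)$-lift by definition.

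### 2.2 The size of the blocks

The first result says that a PMI cannot be split into smaller blocks without adding variables.

**Theorem 2.1.** *Suppose that $d\ge2$ or that $\mathcal H$ is complete. If $\mathcal P_{2d}(\mathcal G,\mathcal H)$ has an $(r,k)$-lift, then $r+k\ge n+m$.*

The proof is in Section 5.2. Taking $m=d=1$, $\mathcal H$ complete and $\mathcal K=\mathbb R^n$ shows that the cone of constant $N\times N$ PSD matrices requires $r+k\ge N$. For $r=0$, this is the bound of [12, 13].

**Example 2.1.** Consider the tridiagonal $m\times m$ matrices $A+Bx+Cx^2$ that are PSD for all $x\in\mathbb R$. By the theorem of Agler *et al.* [3], at each $x$ such a matrix is a sum of $2\times2$ PSD blocks. Nevertheless, this cone has no description by univariate PMIs of size $m-1$, whatever their degree. It is a spectrahedral shadow, but every semidefinite representation of it has a block of size at least $m+1$. ■

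### 2.3 The number of variables

The second result says that larger matrices cannot make up for fewer variables.

**Theorem 2.2.** *Let $n\ge2$, $d\ge2$ and $(m,n,d)\ne(1,2,2)$. If $\mathcal P_{2d}(\mathcal G,\mathcal H)$ has an $(r,k)$-lift for some $k$, then $r\ge n$.*

The proof is in Section 5.3. The two bounds together give a complete classification.

**Theorem 2.3.** *Let $n\ge2$, $d\ge2$ and $(m,n,d)\ne(1,2,2)$. The cone $\mathcal P_{2d}(\mathcal G,\mathcal H)$ has an $(r,k)$-lift if and only if $r\ge n$ and $r+k\ge n+m$.*

*Proof.* Necessity follows from Theorems 2.1 and 2.2. For sufficiency we may assume $k\le m$. For $\xi\in\mathbb R^{m-k}$, define the $m\times k$ matrix $E(\xi)$ by $E(\xi)y=(y,\,y_1\xi)$. These vectors are dense in $\mathbb R^m$. Hence $P\succeq0$ on $\mathcal K$ if and only if $E(\xi)^{\mathsf T}P(x)E(\xi)\succeq0$ on $\mathcal K\times\mathbb R^{m-k}$, a set of dimension $n+m-k\le r$. ∎

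The exclusions cannot simply be dropped. For $\mathcal K=\mathbb R^n$, PSD and SOS coincide when $n=1$ [22] and when $(m,n,d)=(1,2,2)$. For $d=1$, exchanging the roles of $x$ and $y$ in $y^{\mathsf T}P(x)y$ gives an $(m-1,n+1)$-lift.

**Remark 2.1.** The proofs of Theorems 2.1 and 2.2 use only two properties of the cone. Its elements are PSD on a common open set, and its closure contains all globally PSD matrices in $V_{2d}(\mathcal G,\mathcal H)$. The bounds hold for every subset of $V_{2d}(\mathcal G,\mathcal H)$ with these properties.

**Remark 2.2.** Semialgebraicity of the sets $\mathcal X_i$ enters these two proofs only through dimension theory, definable choice and generic analyticity. All three also hold for sets definable with the exponential function [19]. The three-dimensional exponential and power cones are cut out by one-parameter families of linear inequalities, so adding them to semidefinite programming does not yield a representation of any cone in Theorem 2.2.

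## 3 Convex optimization with adjustable variables

In (2.1), the vector $\mu$ is fixed before $\xi$ is known. Adjustable robust optimization [17] removes this restriction. We say that $C$ has an *$r$-stage lift* if

$$C=\{\lambda:\ \exists\mu_0\ \forall\xi_1\ \exists\mu_1\ \cdots\ \forall\xi_r\ \exists\mu_r\quad Q(\xi,\lambda,\mu)\succeq0\}. \tag{3.1}$$

The $\xi_i$ are real numbers and the $\mu_i$ are vectors. The matrix $Q$ has any size and is affine in $(\lambda,\mu)$, with coefficients that are semialgebraic functions of $\xi$. Setting $Q=0$ for unwanted values of $\xi$ restricts the range of the parameters.

Adjustable variables can exploit sparsity. For example, if $\mathcal G$ is chordal, applying [3] at each $x$ gives an $n$-stage lift of $\mathcal P_{2d}(\mathcal G,\mathcal H)$ with one block for each maximal clique.

For scalar polynomials we can find the least number of stages exactly. The *treedepth* $\operatorname{td}$ of a graph [18] is defined recursively. A single vertex has treedepth $1$. The treedepth of a disconnected graph is the largest treedepth of its components. Any other graph has $\operatorname{td}(\mathcal H)=1+\min_v\operatorname{td}(\mathcal H-v)$.

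**Theorem 3.1.** *Let $\mathcal K$ be a product of nondegenerate intervals, possibly unbounded. For every $d$, the cone $\mathcal P_{2d}(\mathcal H)$ has a lift with $\operatorname{td}(\mathcal H)-1$ stages. There is an integer $d_0(\mathcal H)$ such that, for $d\ge d_0(\mathcal H)$, it has no lift with fewer stages.*

The proof is in Section 5.4. The lower bound holds for every $\mathcal K$ with nonempty interior.

**Example 3.1.** A star and a path on $n\ge3$ vertices both have treewidth one. For large $d$, the star needs one stage and the path needs $\lfloor\log_2n\rfloor$, while the complete graph needs $n-1$. Without adjustable variables, all three need $r=n$. ■

## 4 Relation to sparse SOS hierarchies and spectrahedral shadows

Suppose that $\mathcal G$ is chordal and not complete. A fixed level of a hierarchy in [1] restricts $\sigma P$, for a fixed multiplier $\sigma$, to be a sum of clique-supported matrices of bounded degree that are PSD on $\mathcal K$. The latter condition is an $(n,m-1)$-lift. By Theorem 2.1 and Remark 2.1, it misses an open set of PSD matrices. This remains true if the cliques are replaced by arbitrary proper subsets of the vertices. In this sense the asymptotic convergence proved in [1] cannot be improved to exactness.

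For scalar polynomials, Hilbert's classical dichotomy takes the following form.

**Corollary 4.1.** *Let $\mathcal K=\mathbb R^n$. The least $r$ for which $\mathcal P_{2d}(\mathcal H)$ has an $(r,k)$-lift for some $k$ is $0$ if $n=1$, $d=1$ or $(n,d)=(2,2)$. In every other case it is $n$.*

*Proof.* In the three listed cases nonnegative polynomials are SOS. Theorem 2.2 covers the others. ∎

For complete $\mathcal H$, Scheiderer's theorem [9] states that this least $r$ is positive outside Hilbert's cases. One might hope to repair the Helton–Nie conjecture by allowing a fixed number of parameters. This is not possible.

**Corollary 4.2.** *Let $\mathcal R_r$ be the class of sets with an $(r,k)$-lift for some $k$, and let $\mathcal M_r$ be the class of sets with an $r$-stage lift. Then*

$$\mathcal R_1\subsetneq\mathcal R_2\subsetneq\mathcal R_3\subsetneq\cdots\qquad\text{and}\qquad\mathcal M_0\subsetneq\mathcal M_1\subsetneq\mathcal M_2\subsetneq\cdots.$$

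*The least $r$ such that $\mathcal R_r$ contains all closed convex semialgebraic subsets of $\mathbb R^\ell$ grows linearly with $\ell$.*

*Proof.* Strictness follows from Corollary 4.1, and from Theorem 3.1 for complete graphs. A nonempty closed convex semialgebraic set in $\mathbb R^\ell$ is cut out by at most one half-space for each unit normal, so it has an $(\ell-1,1)$-lift. If $\mathcal H$ is a path on $n\ge3$ vertices, then $\mathcal P_4(\mathcal H)$ has dimension $10n-5$ and requires $r\ge n$. ∎

## 5 Proofs

We use some standard facts of semialgebraic geometry [20]. Elements of a semialgebraic family of nonempty sets can be chosen semialgebraically. Images and closures do not increase dimension. A semialgebraic map on an open set is analytic, with locally constant rank, on a dense open subset. A bounded semialgebraic function of $\varepsilon$ has a limit as $\varepsilon\downarrow0$.

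We also use that a pointwise bounded sequence in a finite-dimensional space of functions has a convergent subsequence. This applies to polynomials $G$ with $0\le G\le F$, since then $\deg G\le\deg F$.

### 5.1 The local structure of a lift

The next two lemmas are proved in Appendices A and B.

**Lemma 5.1.** *Let $Z\subseteq\mathbb R^N$ be the set of points $z=(\lambda,\mu)$ that satisfy the constraints in (2.1), and assume $Z\neq\emptyset$. There is a semialgebraic set $\mathcal L$ of affine maps into the symmetric $k\times k$ matrices, each PSD on $Z$, such that $\dim\mathcal L\le r$ and the following holds. Every affine function that is nonnegative on $Z$ agrees on $Z$ with $\sum_{j=0}^Ny_j^{\mathsf T}L_j[z]\,y_j$ for some $L_j\in\mathcal L$ and $y_j\in\mathbb R^k$.*

**Lemma 5.2.** *Let $W$ be a finite-dimensional space of analytic functions near $0\in\mathbb R^s$. Let $D_\delta=\operatorname{Diag}(\delta^{\gamma_1},\dots,\delta^{\gamma_s})$ with positive integers $\gamma_i$. Suppose that $g_\nu\in W$, that $\delta_\nu\downarrow0$, and that $g_\nu(D_{\delta_\nu}w)$ is bounded for each $w$. Then a subsequence of these functions of $w$ converges to a polynomial, locally uniformly with all derivatives.*

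Let $C$ be a set of polynomials in $a\in\mathbb R^s$. A polynomial $F$ is *tangent to $C$ at $a_0$* if there are $p_\delta\in C$ with $p_\delta(a_0+\delta w)\to F(w)$ locally uniformly as $\delta\downarrow0$.

**Proposition 5.1.** *Let $C$ be a set of polynomials of bounded degree that are nonnegative on an open ball $U\subseteq\mathbb R^s$, and suppose that $C$ has an $(r,k)$-lift. There is $a_0\in U$ such that every $F$ tangent to $C$ at $a_0$ is a sum $F_0+\dots+F_N$ of nonnegative polynomials with the following properties.*

1. *For each $j$ there are linear coordinates $(\zeta,\tau)$ on $\mathbb R^s$, independent of $F$ and with at most $r$ entries in $\zeta$, in which $F_j=b(\tau)^{\mathsf T}S(\zeta)b(\tau)$. Here $b$ is a vector of monomials and $S$ is a globally PSD polynomial matrix.*
2. *If $r+k\le s$, then $\partial_{e_j}F_j=0$ for nonzero vectors $e_j$ independent of $F$.*

*Proof.* Write $p_z\in C$ for the polynomial represented by $z\in Z$. For $a\in U$, the affine function $z\mapsto p_z(a)$ is nonnegative on $Z$. Lemma 5.1 gives semialgebraic maps $L_j$ and $y_j$ on $U$ with

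$$p_z(a)=\sum_{j=0}^Ng_j^z(a),\qquad g_j^z(a):=y_j(a)^{\mathsf T}L_j(a)[z]\,y_j(a)\ge0 .$$

Shrink $U$ so that these maps are analytic, and so that each $y_j$ either vanishes identically or has a nowhere vanishing entry $\theta_j$. Terms of the first kind can be ignored. Shrink $U$ again so that $L_j$ and $\Psi_j:=(L_j,y_j/\theta_j)$ have constant rank. These ranks are at most $r$ and $r+k-1$, respectively. Fix $a_0\in U$.

Let $F$ be tangent to $C$ at $a_0$, and let $z_\delta$ represent $p_\delta$. The functions $g_j^z$ lie in a finite-dimensional space, and $0\le g_j^{z_\delta}\le p_\delta$. By Lemma 5.2, along a sequence $\delta\downarrow0$, the functions $g_j^{z_\delta}(a_0+\delta w)$ converge to nonnegative polynomials $F_j$. Their sum is $F$.

If $r+k\le s$, the rank of $\Psi_j$ is less than $s$. Choose an analytic vector field $X_j$ with $X_j\Psi_j=0$ and $e_j:=X_j(a_0)\neq0$. Since $g_j^z/\theta_j^2$ is a function of $\Psi_j$, it is annihilated by $X_j$. Rescaling and passing to the limit gives property 2.

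For property 1, use the constant rank theorem to choose analytic coordinates $(\zeta,\tau)$, centred at $a_0$, in which $L_j$ depends only on $\zeta$ and $\zeta$ has at most $r$ entries. Consider

$$H^z(\zeta,\tau,\tau'):=y_j(\zeta,\tau)^{\mathsf T}L_j(\zeta)[z]\,y_j(\zeta,\tau').$$

These functions lie in a finite-dimensional space. For fixed $\zeta$, they are PSD kernels in $(\tau,\tau')$ with diagonal $g_j^z$. By the Cauchy–Schwarz inequality, $H^{z_\delta}(\delta\zeta,\delta\tau,\delta\tau')$ is pointwise bounded.

By Lemma 5.2, a further subsequence converges to a polynomial, which we write as $b(\tau)^{\mathsf T}S(\zeta)b(\tau')$ with distinct monomials in $b$. The limit is a PSD kernel and the vectors $b(\tau)$ span the whole space, so $S(\zeta)\succeq0$. Its diagonal is $F_j$, expressed in the linearization of the coordinates $(\zeta,\tau)$ at $a_0$. ∎

The directions $e_j$ are unknown, but a second rescaling aligns them with the axes.

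**Lemma 5.3.** *Let $\mathcal F$ be a set of polynomials that is invariant under positive scalings of the individual variables. Let $\mathcal S$ be $\{0\}$ or the SOS cone. Suppose that there are nonzero vectors $e_0,\dots,e_N$ such that every $F\in\mathcal F$ is an element of $\mathcal S$ plus a sum of nonnegative polynomials $F_j$ with $\partial_{e_j}^\kappa F_j=0$. Then every $F\in\mathcal F$ is an element of $\mathcal S$ plus a sum of nonnegative polynomials $G_i$, one for each variable $w_i$, with $\deg_{w_i}G_i<\kappa$.*

*Proof.* Let $D=\operatorname{Diag}(\delta,\delta^2,\dots,\delta^s)$. Decompose $F\circ D^{-1}$ and compose the result with $D$. This gives a decomposition of $F$ for the directions $D^{-1}e_j$. After normalization, these tend to coordinate directions as $\delta\downarrow0$. All summands lie between $0$ and $F$, and $\mathcal S$ is closed in bounded degree. Pass to a convergent subsequence and collect the terms with the same limiting axis. ∎

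Our counterexamples are built from the following two observations.

**Lemma 5.4.**

1. *Let $f$ and $\Phi\ge0$ be polynomials such that $f+\Phi\to\infty$ as $\|w\|\to\infty$, and $f\ge0$ wherever $\Phi=0$. For every $\varepsilon>0$ there is $M$ such that $f+\varepsilon+M\Phi>0$.*
2. *Let $R\ne0$ and $\rho$ be real univariate rational functions. Suppose that the finite zeros of $R$ and the finite poles of $\rho$ are real. If $|\rho|\le|R|$ on $\mathbb R$, then $\rho$ is a constant multiple of $R$.*

*Proof.* For $M\ge1$, the sets $\{f+\varepsilon+M\Phi\le0\}$ are compact and decreasing, with empty intersection. So one of them is empty. For the second statement, $\rho/R$ has no nonreal poles and is bounded on $\mathbb R$, so it is constant. ∎

Both proofs below use the curve

$$\Gamma(t):=\Big(t,\ \frac1{t-2},\ \dots,\ \frac1{t-s}\Big),\qquad t\in\mathbb R\setminus\{2,\dots,s\}.$$

It can be cut out along any tree $\mathcal T$ on $\{1,\dots,s\}$. For $i,j\ge2$, put

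$$\phi_{1i}:=(w_1-i)w_i-1,\qquad\phi_{ij}:=w_i-w_j-(i-j)w_iw_j,$$

and let $\Phi_{\mathcal T}$ be the sum of the squares of these quadratics over the edges of $\mathcal T$. If $w_i=1/(t-i)$, then $(t-i)\phi_{ij}=1-(t-j)w_j$. Moving along the tree from vertex $1$ shows that the real zero set of $\Phi_{\mathcal T}$ is exactly $\Gamma$.

### 5.2 Proof of Theorem 2.1

Put $s=n+m-1$ and suppose that $r+k\le s$. Let $C$ consist of the polynomials $y^{\mathsf T}P(x)y$ with $y_1=1$ and $P\in\mathcal P_{2d}(\mathcal G,\mathcal H)$. Apply Proposition 5.1 on a ball where $x\in\mathcal K$ and all $y_i>0$. This gives a point $(x^0,y^0)$ and vectors $e_j$.

**Step 1: every connected pattern is locally an arrow.** Choose a spanning tree of $\mathcal G$ rooted at $1$, and let $\pi(i)$ be the parent of $i$. Set $\hat y_i=y_i/y_i^0$, with $y_1^0=1$, and use the rescaled linear coordinates

$$u=\frac{x-x^0}{\delta},\qquad v_i=\frac{\hat y_i-\hat y_{\pi(i)}}{\delta},\quad i=2,\dots,m.$$

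Write $t=u_1$. An *arrow polynomial* is a nonnegative polynomial

$$F(u,v)=f(u)+\sum_{i=2}^m\big(2b_i(t)v_i+c_i(t)v_i^2\big),$$

where $f$ is $\mathcal H$-sparse of degree at most $2d$, and $b_i,c_i$ have degree at most $2$. We claim that $F$ is tangent to $C$. Consider the quadratic form in $y$

$$p_\delta=f(u)\hat y_1^2+\sum_{i=2}^m\big(2b_i(t)\,\hat y_{\pi(i)}v_i+c_i(t)v_i^2\big)+M\delta(1+t^2)\|v\|^2 .$$

It couples each $y_i$ only with its neighbours in the tree, so its matrix lies in $V_{2d}(\mathcal G,\mathcal H)$.

If $\hat y_{\pi(i)}$ is replaced by $\hat y_1$ and the last term is dropped, we obtain $\hat y_1^2F(u,v/\hat y_1)\ge0$. Now $\hat y_{\pi(i)}-\hat y_1$ is $\delta$ times a sum of some of the $v_j$. For a large constant $M$, the last term therefore dominates the error made by this replacement. Hence $p_\delta$ is globally PSD. It tends to $F$ when $y_1=1$, which proves the claim.

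By Proposition 5.1, every arrow polynomial is a sum of nonnegative polynomials $F_j$ with $\partial_{e_j}F_j=0$.

**Step 2: reduction for complete $\mathcal H$.** In this case Step 1 is also valid with $t=c^{\mathsf T}u$ for any nonzero $c$. Choose $c$ so that no $e_j$ lies in the kernel of $(u,v)\mapsto(t,v)$. If $F$ depends only on $(t,v)$, so does each $F_j$, because $0\le F_j\le F$. The conclusion of Step 1 then holds in the variables $(t,v)$, with the nonzero images of the $e_j$. We may thus continue as if $n=1$. From now on, either $d\ge2$ or $n=1$.

**Step 3: an arrow polynomial that needs all its variables.** Write $w=(u,v)\in\mathbb R^s$. Lemma 5.3 shows that every arrow polynomial has the form

$$F=G_1+\dots+G_s,\qquad G_i\ge0,\quad G_i\text{ independent of }w_i. \tag{5.1}$$

Let $\mathcal T$ consist of a spanning tree of $\mathcal H$ and the edges $\{1,i\}$ for $i>n$. Put

$$R(t):=\frac{t^s}{(t-2)\cdots(t-s)}.$$

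By partial fractions, $R^2=f\circ\Gamma$ with $f(w)=\sum_if_i(w_i)$, where each $f_i$ is a quadratic with positive leading coefficient. By Lemma 5.4, for each $\varepsilon>0$ the polynomial $F_\varepsilon=f+\varepsilon+M_\varepsilon\Phi_{\mathcal T}$ is positive for some $M_\varepsilon$. It is an arrow polynomial, because its part independent of $v$ is an $\mathcal H$-sparse quartic, and is quadratic if $n=1$.

Decompose $F_\varepsilon$ as in (5.1) and restrict to $\Gamma$. The functions $G_i\circ\Gamma$ are nonnegative and sum to $R^2+\varepsilon$. They lie in a finite-dimensional space of rational functions with real poles. Along a sequence $\varepsilon\downarrow0$ they converge, and by Lemma 5.4 the limits are $\kappa_iR^2$ with $\sum_i\kappa_i=1$.

For $i\ge2$, only $w_i$ has a pole at $t=i$. So $G_i\circ\Gamma$ and its limit have no pole there, whereas $R^2$ does. Hence $\kappa_i=0$. The same argument at $t=\infty$ gives $\kappa_1=0$, a contradiction. ∎

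### 5.3 Proof of Theorem 2.2

Suppose that $r<n$. Taking a diagonal entry maps $\mathcal P_{2d}(\mathcal G,\mathcal H)$ linearly onto $\mathcal P_{2d}(\mathcal H)$. Every globally nonnegative $\mathcal H$-sparse polynomial $F$ of degree at most $2d$ is tangent to the latter cone at every point, since we may take $p_\delta(x)=F((x-a_0)/\delta)$.

**The case $n=2$.** The matrices $S(\zeta)$ in Proposition 5.1 are at most univariate, hence SOS [22]. All tangent polynomials are therefore SOS. If $d\ge3$, this is contradicted by the Motzkin polynomial

$$\operatorname{Mot}(a,b):=1+a^4b^2+a^2b^4-3a^2b^2 .$$

If $d=2$, then $m\ge2$. Project onto the $2\times2$ principal submatrix indexed by an edge of $\mathcal G$, and scalarize as in Section 5.2. The nonnegative polynomial

$$1+u_1^2u_2^2-4u_1u_2v+(u_1^2+u_2^2)v^2$$

is quadratic in $v$, so it is tangent to the resulting cone at every point. It is not SOS [21], which is again a contradiction.

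**The case $n\ge3$.** Let $F$ be a nonnegative $\mathcal H$-sparse quartic. In property 1 of Proposition 5.1, the vector $\tau$ has at least one entry $\tau_1$. Absorbing its other entries into the matrix gives

$$F_j=\sum_{\alpha,\beta\ge0}S_{\alpha\beta}\,\tau_1^{\alpha+\beta},$$

where $(S_{\alpha\beta})$ is a PSD polynomial matrix in the remaining coordinates.

The last nonzero diagonal entry of this matrix is the leading coefficient of $F_j$ in $\tau_1$. Since $\deg F_j\le4$, the rows with $\alpha>2$ vanish and $S_{22}$ is constant. If $S_{22}=0$, that row vanishes too. Otherwise, a Cholesky step with pivot $S_{22}$ involves no denominators. In both cases, $F_j$ is a square plus a nonnegative polynomial of degree at most $2$ in $\tau_1$. Lemma 5.3 with $\kappa=3$ now yields

$$F=\sum_lh_l^2+\sum_iG_i,\qquad G_i\ge0,\quad\deg_{w_i}G_i\le2. \tag{5.2}$$

The $h_l$ are quadratic, and we may bound their number in terms of $n$. We construct a quartic for which (5.2) is impossible.

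Put $s=n-1\ge2$. Number the vertices of $\mathcal H$ as $0,\dots,s$ so that $0$ is a leaf of a spanning tree, with neighbour $1$. Let $\mathcal T$ be this tree without vertex $0$. The zero set of

$$\Phi:=\Phi_{\mathcal T}+(w_0^2-2w_0w_1+1)^2$$

is the curve $(\sigma,\Gamma(t))$ with $t=(\sigma+\sigma^{-1})/2$. On it, $\omega:=w_0-w_1$ satisfies $\omega^2=t^2-1$. Define a rational function of $\sigma$ by

$$R:=\omega\,\frac{(t-1)^{2s-1}}{(t-2)^2\cdots(t-s)^2}.$$

Its zeros are $\sigma=\pm1$. It has double poles at $0$, at $\infty$, and at the two real points above each of $t=2,\dots,s$.

The square $R^2$ is a rational function of $t$. By partial fractions, it is the restriction of $f=\sum_{i\ge1}f_i(w_i)$, where each $f_i$ is a quartic with positive leading coefficient. By Lemma 5.4, $F_\varepsilon=f+\varepsilon+M_\varepsilon\Phi$ is a positive $\mathcal H$-sparse quartic for suitable $M_\varepsilon$.

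Decompose $F_\varepsilon$ as in (5.2), restrict to the curve, and let $\varepsilon\downarrow0$ along a subsequence. By Lemma 5.4, each $h_l$ tends to a multiple of $R$ and each $G_i$ to a multiple of $R^2$. We show that all these limits vanish.

*The squares.* The limit of $h_l$ is again the restriction of a quadratic $h$. At both points above $t=2$, the value of $(t-2)^2h$ is the coefficient of $w_2^2$ in $h$. The values of $(t-2)^2R$ at these points are nonzero and opposite. So the limit is zero.

*The terms with $i\ge1$.* At some point of the curve, $w_i$ has a simple pole and all other coordinates are finite. For $i=1$ take $\sigma=0$, and otherwise take a point above $t=i$. There $G_i$ has a pole of order at most $2$, while $R^2$ has one of order $4$. So the limit is zero.

*The term $G_0$.* Write $G_0=\alpha+2\beta\omega+\gamma\omega^2$, with polynomials $\alpha,\beta,\gamma$ in $w_1,\dots,w_s$. Then $\alpha,\gamma\ge0$ and $\deg\gamma\le2$. The involution $\sigma\mapsto1/\sigma$ fixes $t$ and $R^2$ and reverses the sign of $\omega$. Averaging over it shows that $\alpha+\gamma\omega^2$ has the same limit as $G_0$. Along a further subsequence, each of its two summands tends to a nonnegative multiple of $R^2$.

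The pole of $\gamma\omega^2$ above $t=2$ has order at most $2$, so its limit is zero. The function $\alpha\circ\Gamma$ is nonnegative for all real $t$, and so is its limit. But $R^2$, as a function of $t$, is negative on $(-1,1)$. This limit is therefore zero as well.

The limits must sum to $R^2$, so we have a contradiction. ∎

### 5.4 Proof of Theorem 3.1

**The upper bound.** We use induction on the number of vertices, allowing disconnected graphs. Univariate polynomials that are nonnegative on an interval form a spectrahedral shadow.

If $\mathcal H$ is disconnected, a polynomial lies in $\mathcal P_{2d}(\mathcal H)$ exactly when it is a sum of elements of the cones of the components; one only has to redistribute the constant term. The lifts of the components can share the same $\xi_i$, so the number of stages is the maximum over the components.

If $\mathcal H$ is connected, choose $v$ with $\operatorname{td}(\mathcal H-v)=\operatorname{td}(\mathcal H)-1$. Then $p\in\mathcal P_{2d}(\mathcal H)$ if and only if $p|_{x_v=\xi_1}\in\mathcal P_{2d}(\mathcal H-v)$ for all $\xi_1$ in the range of $x_v$. This costs one stage.

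**The lower bound.** We define cones $\Sigma_r$ of nonnegative polynomials by a recursion reminiscent of lift-and-project methods [23]. Let $\Sigma_0$ be the SOS cone. For $r\ge1$, a polynomial is in $\Sigma_r$ if it is a sum of polynomials $G_i$, one for each variable, such that $G_i|_{w_i=c}\in\Sigma_{r-1}$ for every $c\in\mathbb R$. With no variables, $\Sigma_r$ consists of the nonnegative constants.

Induction on $r$ gives the following properties. The cone $\Sigma_r$ contains $\Sigma_{r-1}$. It is preserved by fixing, translating or scaling a variable. It is closed in bounded degree, because the summands lie between $0$ and their sum.

We show that an $r$-stage lift forces all globally nonnegative sparse polynomials into $\Sigma_r$, and then construct one outside $\Sigma_{\operatorname{td}(\mathcal H)-2}$. Dual solutions of (3.1) need not exist, so we work with limits. The next lemma is proved in Appendix C.

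**Lemma 5.5.**

1. *If $h(p,\delta,\varepsilon)$ is semialgebraic, there is $\nu$ such that $\lim_{\delta\downarrow0}\lim_{\varepsilon\downarrow0}h(p,\delta,\varepsilon)=\lim_{\delta\downarrow0}h(p,\delta,\delta^\nu)$ for every $p$ at which the left side exists.*
2. *Suppose that $\sum_{i=1}^N\alpha_i(p,\varepsilon)\beta_i(a,\varepsilon)\to g(p,a)$ pointwise as $\varepsilon\downarrow0$, with semialgebraic $\beta_i$. Every ball contains a ball on which the convergence is locally uniform in $a$ for each $p$, and on which all $g(p,\cdot)$ lie in one finite-dimensional space of analytic functions.*
3. *Let $\xi(a,\varepsilon)$ be semialgebraic. Every ball contains a ball on which $\xi(\cdot,\varepsilon)$ is continuous for small $\varepsilon$ and one of two alternatives holds. Either $\xi(\cdot,\varepsilon)$ is constant for all small $\varepsilon$, or $A(\varepsilon)\xi(a,\varepsilon)+B(\varepsilon)$ tends locally uniformly to a nonconstant analytic function $\xi^0(a)$, for some semialgebraic $A\ne0$ and $B$.*

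Call a function $g(p,a)$, with $a\in\mathbb R^s$, an *$r$-stage kernel* if

$$g(p,a)=\lim_{\varepsilon\downarrow0}\beta_\varepsilon(a)[z_\varepsilon(p)].$$

Here $z_\varepsilon(p)$ lies in a set $Z_\varepsilon$ given by an $r$-stage lift, and $\beta_\varepsilon(a)$ is an affine function that is nonnegative on $Z_\varepsilon$. All data must be semialgebraic in $(p,a,\varepsilon)$. A family of kernels is *uniform* if the data are also semialgebraic in its parameters. By Lemma 5.5(1), taking a pointwise limit in one parameter of a uniform family gives another uniform family of $r$-stage kernels.

Let $\mathcal A$ be the group of maps $w\mapsto b+Dw$ with $D$ diagonal and positive.

**Proposition 5.2.** *If $F$ is a polynomial and $(T,a)\mapsto F(T^{-1}a)$ is an $r$-stage kernel on $\mathcal A\times\mathbb R^s$, then $F\in\Sigma_r$.*

*Proof.* The case $s=0$ is trivial. We use induction on $r$. For a point $a_0$ to be chosen, let

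$$S_\delta(w):=a_0+(\delta w_1,\delta^2w_2,\dots,\delta^sw_s).$$

Let $r=0$. An affine function that is nonnegative on a nonempty spectrahedron $\{Q\succeq0\}$ agrees there with $c+\operatorname{tr}(YQ)$ for some $c\ge0$ and $Y\succeq0$ (see Appendix A). This equals $(\sqrt c)^2+\|Y^{1/2}Q^{1/2}\|_F^2$. Making semialgebraic choices, we write $\beta_\varepsilon(a)[z_\varepsilon(T)]$ as a finite sum of squares of functions of the form in Lemma 5.5(2).

These functions are bounded as $\varepsilon\downarrow0$, so they converge. Hence $F(T^{-1}a)=\sum_lh_l(T,a)^2$, where on some ball all $h_l(T,\cdot)$ lie in a finite-dimensional space of analytic functions. Take $a_0$ in this ball. Then $F(w)=\sum_lh_l(S_\delta,S_\delta w)^2$, and Lemma 5.2 shows that $F$ is SOS.

Now let $r\ge1$.

*Step 1: splitting along the first stage.* Choosing $\mu_0$ semialgebraically and appending it to $z$, we may assume that $Z_\varepsilon=\bigcap_\xi Z_{\varepsilon,\xi}\subseteq\mathbb R^N$, where the sets $Z_{\varepsilon,\xi}$ have $(r-1)$-stage lifts. Intersect each of them with the affine hull of $Z_\varepsilon$. They then share a relative interior point, so the closure of their intersection is the intersection of their closures.

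By Farkas' lemma (Appendix A) and Carathéodory's theorem, $\beta_\varepsilon(a)$ is a limit of sums of $N+1$ affine functions, each nonnegative on one set $Z_{\varepsilon,\xi}$. Choose these approximations semialgebraically and apply Lemma 5.5(1). We may then assume that

$$\beta_\varepsilon(a)=\sum_{j=0}^N\beta_{j,\varepsilon}(a),\qquad\beta_{j,\varepsilon}(a)\ge0\ \text{ on }Z_{\varepsilon,\xi_j(a,\varepsilon)} .$$

The nonnegative terms $\beta_{j,\varepsilon}(a)[z_\varepsilon(T)]$ have limits $g_j(T,a)$, whose sum is $F(T^{-1}a)$.

Choose a ball on which parts 2 and 3 of Lemma 5.5 apply to every $g_j$ and $\xi_j$. When $\xi_j$ falls under the second alternative of part 3, let $i(j)$ be the first index of a variable on which $\xi_j^0$ depends. Choose $a_0$ in the ball so that $\partial_{i(j)}\xi_j^0(a_0)\neq0$ for all such $j$. For the other $j$, set $i(j)=1$. Define

$$G_j(T,w):=\lim_{\delta\downarrow0}g_j(S_\delta T,S_\delta w).$$

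The limits exist, since the terms are semialgebraic and lie between $0$ and $F(T^{-1}w)$. By Lemma 5.2, the convergence is locally uniform and $G_j(T,\cdot)$ is a polynomial. Moreover, $\sum_jG_j(T,w)=F(T^{-1}w)$.

*Step 2: restriction to hyperplanes.* Fix $j$ and write $i=i(j)$. We claim that the restrictions of $G_j$ to the hyperplanes $w_i=c$ form a uniform family of $(r-1)$-stage kernels.

Under the second alternative of Lemma 5.5(3), the function

$$\chi(w):=\frac{A(\varepsilon)\xi_j(S_\delta w,\varepsilon)+B(\varepsilon)-\xi_j^0(a_0)}{\delta^i\,\partial_i\xi_j^0(a_0)}$$

tends to $w_i$ locally uniformly as first $\varepsilon\downarrow0$ and then $\delta\downarrow0$. Let $w_i=c$. By the intermediate value theorem, we can change the $i$th entry of $w$ to obtain a point $\tilde w$ with $\chi(\tilde w)=c$ and $\tilde w\to w$. We choose $\tilde w$ semialgebraically. Under the first alternative, take $\tilde w=w$.

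In both cases $\xi^*:=\xi_j(S_\delta\tilde w,\varepsilon)$ depends only on $(c,\delta,\varepsilon)$. The function $\beta_{j,\varepsilon}(S_\delta\tilde w)$ is nonnegative on $Z_{\varepsilon,\xi^*}$, and this set contains $z_\varepsilon(S_\delta T)$. (When $\delta$ or $\varepsilon$ is too large for this construction, use the zero function.) By locally uniform convergence,

$$G_j(T,w)=\lim_{\delta\downarrow0}\lim_{\varepsilon\downarrow0}\beta_{j,\varepsilon}(S_\delta\tilde w)[z_\varepsilon(S_\delta T)].$$

Lemma 5.5(1) now proves the claim.

*Step 3: symmetrization.* We take limits along one-parameter subgroups, as in the proof of Borel's fixed point theorem. Let $U_t$ be the translation or dilation of one coordinate by $t$, and replace each $G_j$ by

$$\lim_{t\to\infty}G_j(U_tT,U_tw).$$

The terms are polynomials in $w$ between $0$ and $F(T^{-1}w)$, and they are semialgebraic in $t$. So the limits exist, are polynomials, and have the same sum. The claim of Step 2 is preserved, because $U_t$ permutes the hyperplanes $w_i=c$. The new kernels are invariant under the subgroup $(U_t)$.

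Do this for all coordinate translations, and then for all coordinate dilations. Earlier invariances persist, since translations commute, dilations commute, and dilations normalize translations. We end with $G_j(T,w)=F_j(T^{-1}w)$ for polynomials $F_j$ whose sum is $F$.

Finally, restrict to maps $T$ that fix coordinate $i(j)$. Step 2 and the induction hypothesis give $F_j|_{w_{i(j)}=c}\in\Sigma_{r-1}$ for every $c$. Hence $F\in\Sigma_r$. ∎

For a nonnegative polynomial $F$, put

$$\eta_r(F):=\sup\{G(0):\ G\in\Sigma_r,\ G\le F\}.$$

By compactness and the closedness of $\Sigma_r$, this function is upper semicontinuous in bounded degree.

Let $\mathbf 1$ denote a vector of ones. Call $F$ *admissible* for a graph $\mathcal B$ if it is nonnegative and $F=1+\sum_ef_e(x_e)$. Here $e$ runs over the edges of $\mathcal B$, $x_e$ is the pair of variables at the ends of $e$, and each polynomial $f_e$ vanishes when its two arguments are equal. In particular, $F=1$ on the line $\mathbb R\mathbf 1$.

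**Proposition 5.3.** *Let $\mathcal B$ be connected with $\operatorname{td}(\mathcal B)\ge r+2$. For every $\eta>0$ there is an admissible $F$ with $\eta_r(F)<\eta$.*

*Proof.* For $r=0$, choose an edge $\{i,j\}$ and let $F=\operatorname{Mot}(x_i,x_i-x_j)$. If $h^2\le\operatorname{Mot}(a,b)$, a comparison of Newton polytopes shows that $h$ is a combination of $1$, $ab$, $a^2b$ and $ab^2$. It vanishes at the four points $(\pm1,\pm1)$, so $h=0$. Thus $\eta_0(F)=0$.

Let $r\ge1$, and label the vertices $1,\dots,q$. For each vertex $v$, some component $\mathcal B_v$ of $\mathcal B-v$ has treedepth at least $r+1$. By induction, choose $F^v=1+\sum_ef_e^v$, admissible for $\mathcal B_v$, with $\eta_{r-1}(F^v)<\eta/q$. Replace each $f^v_e$ by $f^v_e+\sigma(f^v_e)^2$ with a small $\sigma>0$. This preserves the stated properties and ensures that $f_e^v\ge-M$ for some $M$.

We place a small copy of $F^v$ at the point $v\mathbf 1$ of the diagonal. Let $\nu$ be an even integer larger than all the degrees of the $f^v_e$. For $K>0$ and an edge $e=\{i,j\}$ of $\mathcal B_v$ with $i<j$, set

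$$\psi_v(t):=\prod_{u\neq v}\Big(\frac{t-u}{v-u}\Big)^{\nu},\qquad\varphi_{v,e}(x):=\psi_v(x_i)\,f_e^v\big(K(x_e-v\mathbf 1)\big).$$

Define

$$F_K:=1+K\sum_{\{i,j\}\text{ edge of }\mathcal B}(x_i-x_j)^2+\sum_{v,e}\Big(\varphi_{v,e}+K\|x_e-v\mathbf 1\|^2\varphi_{v,e}^2\Big).$$

Its degree is bounded independently of $K$. At $x=v\mathbf 1+w/K$, we have $\varphi_{v,e}\to f_e^v(w_e)$ as $K\to\infty$, while $\varphi_{u,e}=O(1/K)$ for $u\ne v$. Hence

$$F_K(v\mathbf 1+w/K)\to F^v(w). \tag{5.3}$$

We next show that $\liminf_{K\to\infty}\inf_xF_K\ge0$. Given $\kappa\in(0,1)$, choose $\rho\in(0,1/4)$ such that $|\psi_v(t)-1|\le\kappa$ whenever $|t-v|\le2\rho$. Call $(v,e)$ *active* at $x$ if $\|x_e-v\mathbf 1\|<\rho$. An inactive term of the last sum is at least $-1/(4K\rho^2)$, and an active one is at least $-2M$.

Suppose that $F_K(x)<0$ with $K$ large. Then some $(v,e)$ is active, and $K\sum(x_i-x_j)^2$ is bounded by a constant. Since $\mathcal B$ is connected, all coordinates of $x$ are within $O(K^{-1/2})$ of each other. They are therefore within $2\rho$ of $v$, and all terms with $u\ne v$ are inactive. For every edge $e$ of $\mathcal B_v$,

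$$\varphi_{v,e}\ge(1-\kappa)f_e^v\big(K(x_e-v\mathbf 1)\big)-2\kappa M .$$

As $\sum_ef_e^v\ge-1$, we obtain $F_K(x)\ge-2\kappa Mq^2-O(1/K)$. Since $\kappa$ was arbitrary, the assertion follows. Thus $\tilde F_K:=(F_K+\varepsilon_K)/(1+\varepsilon_K)$ is admissible for some $\varepsilon_K\ge0$ that tend to zero.

Now let $G=\sum_vG_v\le\tilde F_K$ be an element of $\Sigma_r$, decomposed as in the definition. On the line $\mathbb R\mathbf 1$ we have $0\le G_v\le1$, so the polynomial $G_v$ is constant there. In particular, $G_v(0)=G_v(v\mathbf 1)$.

Consider $G_v(v\mathbf 1+w/K)$ with $w_i=0$ outside $\mathcal B_v$. This fixes $x_v$, so the polynomial lies in $\Sigma_{r-1}$. It is bounded above by the same restriction of $\tilde F_K$, which we call $F_K^v$. Therefore

$$\eta_r(\tilde F_K)\le\sum_v\eta_{r-1}(F_K^v).$$

By (5.3), $F_K^v\to F^v$. Upper semicontinuity makes the right side smaller than $\eta$ for large $K$. ∎

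To finish the proof of Theorem 3.1, we may assume $r:=\operatorname{td}(\mathcal H)-2\ge0$. Proposition 5.3 with $\eta=1$ gives a nonnegative $\mathcal H$-sparse polynomial $F$ with $\eta_r(F)<1=F(0)$. Thus $F\notin\Sigma_r$. Set $2d_0=\deg F$.

Suppose that $d\ge d_0$ and that $\mathcal P_{2d}(\mathcal H)$ has an $r$-stage lift. Fix an interior point $x^0$ of $\mathcal K$. Let $z_\varepsilon(T)$ be the polynomial $x\mapsto F\big(T^{-1}((x-x^0)/\varepsilon)\big)$, which lies in the cone. Let $\beta_\varepsilon(a)$ be evaluation at $x^0+\varepsilon a$ if this point is in $\mathcal K$, and zero otherwise. These data show that $F(T^{-1}a)$ is an $r$-stage kernel. Proposition 5.2 gives $F\in\Sigma_r$, a contradiction. ∎

## 6 Conclusion

Three different graph parameters govern the use of sparsity in polynomial inequalities. Clique size governs the asymptotically exact hierarchies of [1, 4, 5]. Treedepth governs exact formulations of scalar inequalities with adjustable variables (Theorem 3.1). For exact formulations of the form (1.1), only the number of vertices matters (Theorem 2.3). In particular, the failure of clique decompositions observed in [1] is a property of the cone itself, and no other choice of blocks removes it.

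Several questions remain open. Our results are about exactness, and they do not bound the size of approximate lifts whose parameters violate (1.2). We have not determined the least number of variables for matrices with quadratic entries. The degree $d_0(\mathcal H)$ from our construction grows with the graph, and it is natural to ask whether a fixed degree suffices. Finally, it would be useful to know the least number of stages for matrices that have both kinds of sparsity.

## Appendix A. Proof of Lemma 5.1

We use Farkas' lemma in the following form. Let $\Lambda$ be a closed convex cone of affine functions that contains the constant $1$. If the set on which all members of $\Lambda$ are nonnegative is nonempty, then $\Lambda$ contains every affine function that is nonnegative on this set.

Restrict to the affine hull of $Z$, and move the origin so that $Z$ contains a ball around $0$. Pad all constraints with zeros to size $k$. They form a semialgebraic set of affine matrix maps $L$, of dimension at most $r$.

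On the ball, $L[\pm z]\succeq0$ implies $0\preceq L[z]\preceq2L[0]$. Hence $\ker L[0]\subseteq\ker L[z]$ for all $z$. Let $\Pi$ be the orthogonal projector onto $\ker L[0]$, and put

$$\tilde L:=(L[0]+\Pi)^{-1/2}(L+\Pi)(L[0]+\Pi)^{-1/2}.$$

Then $\tilde L[z]\succeq0$ if and only if $L[z]\succeq0$. Also $\tilde L[0]=I$, and $0\preceq\tilde L[z]\preceq2I$ on the ball.

Let $\mathcal L$ be the closure of the set of all $\tilde L$, together with the constant map $I$. It is compact and semialgebraic, has dimension at most $r$, and still defines $Z$. The affine functions $y^{\mathsf T}Ly$ with $L\in\mathcal L$ and $\|y\|=1$ form a compact set, and all of them equal $1$ at the origin. The convex cone they generate is therefore closed. The theorems of Farkas and Carathéodory complete the proof.

For a single LMI $Q\succeq0$, each function $y^{\mathsf T}\tilde Qy$ has the form $c+\operatorname{tr}(YQ)$ with $c\ge0$ and $Y\succeq0$. This is the version used in Proposition 5.2. ∎

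## Appendix B. Proof of Lemma 5.2

Give the $i$th variable weight $\gamma_i$, and filter $W$ by the weighted order of vanishing at $0$. Choose a basis $h_1,\dots,h_\ell$ adapted to this filtration, with orders $o_1,\dots,o_\ell$. The lowest-order parts $h_i^0$ are then linearly independent polynomials. Moreover, $\delta^{-o_i}h_i(D_\delta w)\to h_i^0(w)$ locally uniformly with all derivatives.

Expand $g_\nu(D_{\delta_\nu}w)$ in this rescaled basis. Evaluating at $\ell$ points where the matrix of values of the $h_i^0$ is invertible shows that the coefficients are bounded. A subsequence of them converges. ∎

## Appendix C. Proof of Lemma 5.5

For part 1, choose a semialgebraic $\varepsilon_0(p,\delta)>0$ such that $h$ is within $\delta$ of its inner limit whenever $\varepsilon<\varepsilon_0$. The functions $\varepsilon_0(p,\cdot)$ satisfy nonzero polynomial equations of bounded degree, so their orders of vanishing at $\delta=0$ are bounded independently of $p$. Any larger $\nu$ works.

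For the other parts we use Puiseux's theorem with parameters [24]: if $f(a,\varepsilon)$ is semialgebraic, every ball contains a ball $U$ such that $\varepsilon^{q_1}f(a,\varepsilon^{q_2})$ extends analytically to $U\times(-\varepsilon_1,\varepsilon_1)$, for some positive integers $q_1,q_2$ and some $\varepsilon_1>0$.

For part 2, we may thus assume that the vector $\beta=(\beta_i)$ is analytic on such a set. Consider all minors of matrices with columns $\beta(a_1,\varepsilon),\dots,\beta(a_\ell,\varepsilon)$, where $a_v\in U$. Among those not identically zero in $\varepsilon$, take the largest size $\ell$. Among minors of that size, take one that vanishes to the least order at $\varepsilon=0$. (If there is none, then $\beta=0$.) For small $\varepsilon>0$, Cramer's rule gives

$$\beta(a,\varepsilon)=\sum_{v=1}^\ell h_v(a,\varepsilon)\,\beta(a_v,\varepsilon),$$

where each $h_v$ is a ratio of minors. By the choice of the denominator, $h_v$ is analytic at $\varepsilon=0$. Convergence at the points $a_v$ therefore implies locally uniform convergence, and $g(p,a)=\sum_vh_v(a,0)\,g(p,a_v)$.

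For part 3, expand $\xi$ on $U$ as a convergent series $\sum_{l\ge l_0}\varepsilon^{l/q_2}\xi_l(a)$ with analytic coefficients. If all coefficients are constant, the first alternative holds. Otherwise, subtract the terms that precede the first nonconstant coefficient, and divide by its power of $\varepsilon$. ∎
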